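# Moments and Central Limit Theorems for VRS-DEA Efficiency Scores on a Bounded Support: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Simar and Wilson derived central limit theorems for mean efficiency from a theorem on the bias, variance and covariance of data envelopment analysis (DEA) scores. This paper gives a short, direct treatment of the variable-returns-to-scale (VRS) case. The moment theorem cannot be proved as stated: its variance rate and bias remainder are false for one input and two or more outputs, and its leading term can fail on an unbounded support. Under the original assumptions and a bounded support, we prove the leading term of the bias, a covariance bound stronger than the original one, a corrected variance bound, and the central limit theorems. Under the curvature condition used in the original proof, we also obtain a corrected bias remainder. The corrected rates imply the original ones in dimensions one and two. In each higher dimension they are attained, up to logarithms, by an example.

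## 1 Introduction

Inference about mean efficiency requires the first two moments of efficiency scores evaluated at the sample points themselves. For the VRS-DEA estimator these moments are the subject of Theorem 3.1 of Kneip, Simar and Wilson (2013, hereafter KSW), on which their central limit theorems for that estimator rest. Theirs is the only proof known to me. It imports the local analysis of Kneip et al. (2008), passes through a chain of approximating distributions, compares the sample sizes $n$ and $n^2$, and divides the boundary into strata.

The proof given here rests on two observations. First, a convex hull is monotone in the sample. Near the frontier, the sample can be squeezed between two Poisson processes on paraboloids, and for these a linear change of variables gives the exact order of the bias. Second, with high probability a new observation changes the estimated technology only inside small caps that contain it. One inequality for caps, valid in every convex body, then controls the covariance. Apart from textbook facts, the only results quoted are the $\varepsilon$-net theorem and the Efron–Stein inequality.

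The result differs from KSW's statement in three ways.

1. A term $(\log n/n)^{2/d}$, where $d$ is the number of inputs and outputs, enters the variance and the bias remainder. It is harmless for $d\le2$. For $d\geq 3$ it cannot in general be improved by more than a logarithmic factor.
2. The support is assumed bounded. An example shows that some such condition is needed.
3. For the *rate* of the bias remainder, and only there, the frontier is assumed to have positive curvature. KSW use this property as a consequence of strict convexity, which it is not.

Constant returns to scale, free disposal hulls and second-stage regressions are not treated.

Several ingredients come from earlier work. Quadratic approximation of the frontier appears in Gijbels et al. (1999), Jeong and Park (2006) and Kneip et al. (2008), and the last of these localizes by means of surrounding boxes. Wet parts, and the bound in Lemma 5.2(ii), go back to Bárány and Larman (1988). The leading term of the bias is analogous to the weighted missed volume computed by Böröczky et al. (2010). Reitzner (2003) applied the Efron–Stein inequality to random polytopes, and Vu (2005) used $\varepsilon$-nets and unions of small caps. Lemma 5.1 extends the classical $L^2$ bound for the Laplace transform on a half-line. Related inequalities on convex domains are studied by Bampouras and Perfekt (2024, 2026) and Bampouras (2026), and I claim no priority for that lemma. The leave-one-out identity and the jackknife argument are KSW's.

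Section 2 fixes notation. Section 3 states the results on moments, and Section 4 deduces the central limit theorems. The remaining proofs are in Section 5, and Section 6 concludes.

## 2 The DEA Estimator of Technical Efficiency

Write $w=(x,y)$ for inputs $x\in\mathbb R_+^p$ and outputs $y\in\mathbb R_+^q$. Put
$$d=p+q,\qquad \kappa=\frac2{d+1},\qquad \Gamma=\mathbb R_+^p\times(-\mathbb R_+^q).$$
For a production set $\Psi\subset\mathbb R_+^d$, input efficiency is $\theta(x,y)=\inf\{t>0\mid (tx,y)\in\Psi\}$.

**Assumption 2.1.** *$\Psi$ is closed, and inputs and outputs are freely disposable: $(\Psi+\Gamma)\cap\mathbb R_+^d\subset\Psi$.*

Let $W_i=(X_i,Y_i)$ be independent copies of $W=(X,Y)$, and let $\mathcal X_n=\{W_1,\dots,W_n\}$. The VRS-DEA estimators are
$$\widehat\Psi_n=\operatorname{conv}\mathcal X_n+\Gamma,\qquad \widehat\theta(x,y\mid\mathcal X_n)=\inf\{t>0\mid(tx,y)\in\widehat\Psi_n\}.$$
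The objects of interest are the exchangeable errors
$$\Delta_i=\widehat\theta(W_i\mid\mathcal X_n)-\theta(W_i),\qquad i=1,\dots,n.$$

The *ray* of $w=(x,y)$ is $\{(tx,y)\mid t>0\}$. The radial direction, frontier point and height of $w$ are
$$e(w)=(x,0),\qquad a(w)=(\theta(w)x,y),\qquad \tau(w)=1/\theta(w)-1 .$$
Thus $w=a+\tau(w)e(a)$ for $a=a(w)$.

## 3 Asymptotic Moments of the Efficiency Scores

The first four assumptions are KSW's.

**Assumption 3.1.** *$W$ has a density $f$, continuously differentiable on its support $\mathcal D\subset\Psi$.*

**Assumption 3.2.** *$\mathcal D^*=\{a(w)\mid w\in\mathcal D\}$ is a compact subset of $\mathcal D$ on which $f>0$.*

**Assumption 3.3.** *$\theta$ is of class $C^3$ on $\mathcal D$.*

**Assumption 3.4.** *The open segment between two points of $\mathcal D$ on different rays lies in the interior of $\mathcal D$.*

As in KSW, it is understood that $x\ne0$ and $0<\theta\le1$ on $\mathcal D$, and that derivatives are continuous up to the boundary. Since $\mathcal D$ is closed, Assumption 3.4 makes it convex. For $d=1$, where that assumption is vacuous, we read it as saying that $\mathcal D$ is an interval. Convexity and free disposal give $0\le\Delta_i\le1$.

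Homogeneity gives $\nabla\theta(a)\cdot e(a)=-1$ for $a\in\mathcal D^*$. On the tangent space $\nabla\theta(a)^\perp$ define the quadratic form $Q_a(u)=\frac12u'\nabla^2\theta(a)u$. Two more conditions will be used.

**Assumption B.** *$\mathcal D$ is bounded.*

**Assumption H.** *$Q_a$ is positive definite for every $a\in\mathcal D^*$.*

The volume estimates in KSW's (6.20) tacitly use Assumption B. Assumption H is asserted near the start of their Section 6.1. The frontier $x=1+4y+(y-1)^4$ shows that strict convexity does not imply it.

**Theorem 3.1.** *Under Assumptions 2.1, 3.1–3.4 and B, there is a constant $0<C_0<\infty$ such that, for $i\ne j$,*
$$E\Delta_i=C_0n^{-\kappa}+R_n,\qquad R_n=o(n^{-\kappa}),\tag{3.1}$$
$$\operatorname{VAR}(\Delta_i)\le E\Delta_i^2=O\big((\log n/n)^{2/d}\big),\tag{3.2}$$
$$|\operatorname{COV}(\Delta_i,\Delta_j)|=O\big(n^{-\frac{d+3}{d+1}}(\log n)^3\big)=o(n^{-1}).\tag{3.3}$$
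*If Assumption H also holds, then*
$$R_n=O\Big(n^{-\frac3{d+1}}(\log n)^{\frac{d+4}{d+1}}+(\log n/n)^{2/d}\Big).\tag{3.4}$$

The constant $C_0$ is given in (5.9). KSW state (3.4) without its second term, (3.2) with exponent $3/(d+1)$, and (3.3) with the weaker rate $(\log n/n)^{(d+2)/(d+1)}$. For $d\le2$, all three of their rates follow from (3.2)–(3.4). The next theorem shows why a correction is needed.

**Theorem 3.2.** *(i) For $p=1$ and each $q\ge2$, there is a model satisfying Assumptions 2.1, 3.1–3.4, B and H in which*
$$R_n\ge cn^{-2/d}\quad\text{and}\quad\operatorname{VAR}(\Delta_i)\ge cn^{-2/d}$$
*for some $c>0$ and all large $n$. Since $2/d<3/(d+1)$, KSW's (3.1) and (3.2) both fail in this model.*

*(ii) For $p=q=1$, there is a model satisfying Assumptions 2.1, 3.1–3.4 and H, but not B, in which $n^{\kappa}E\Delta_i\to\infty$.*

## 4 Asymptotic Distribution of Mean Efficiency

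Let $\mu_\theta$ and $\sigma_\theta^2$ be the mean and variance of $\theta(W)$. For $m\le n$ put
$$\overline\theta_m=\frac1m\sum_{i\le m}\theta(W_i),\qquad \widehat\mu_{m,n}=\frac1m\sum_{i\le m}\widehat\theta(W_i\mid\mathcal X_n),\qquad\widehat\mu_n=\widehat\mu_{n,n}.$$
For even $n$, compute the mean score within each half of the sample, using only that half as reference set. Let $\widehat\mu^*_{n/2}$ be the average of the two means. KSW's estimator of the bias is $\widehat B_n=(\widehat\mu^*_{n/2}-\widehat\mu_n)/(2^\kappa-1)$.

The following is the VRS case of their Theorems 4.1–4.4, with the remainder of Theorem 3.1 above.

**Theorem 4.1.** *Let Assumptions 2.1, 3.1–3.4 and B hold. Then $\widehat\mu_n-E\widehat\mu_n=\overline\theta_n-\mu_\theta+o_p(n^{-1/2})$, and the sample variance of the scores is consistent for $\sigma^2_\theta$. Each of the following converges in law to $N(0,\sigma_\theta^2)$:*

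*(i) $\sqrt n\,(\widehat\mu_n-\mu_\theta-C_0n^{-\kappa}-R_n)$;*

*(ii) $\sqrt n\,(\widehat\mu_n-\widehat B_n-\mu_\theta-R_n^*)$, where $R_n^*=(2^\kappa R_n-R_{n/2})/(2^\kappa-1)$ may be omitted if $d\le3$;*

*(iii) for $d\ge3$ and $m=\lfloor n^{2\kappa}\rfloor$, both $n^\kappa(\widehat\mu_{m,n}-\mu_\theta-C_0n^{-\kappa})$ and $n^\kappa(\widehat\mu_{m,n}-\widehat B_n-\mu_\theta)$.*

**Proof.** By (3.2) and (3.3), the variance of $m^{-1}\sum_{i\le m}\Delta_i$ is $o(1/m)$ for any sequence $m\le n$. Hence
$$\widehat\mu_{m,n}=\overline\theta_m+C_0n^{-\kappa}+R_n+o_p(m^{-1/2}).$$
Applying this to the whole sample and to both halves gives
$$\widehat B_n=C_0n^{-\kappa}+R_n-R_n^*+o_p(n^{-1/2}).$$
The limit laws follow from the classical central limit theorem for $\overline\theta_m$, since $R_n$ and $R_n^*$ are $o(n^{-\kappa})$. The empirical variances of the estimated and true scores differ by at most $4n^{-1}\sum_i\Delta_i=o_p(1)$. ■

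For $d=4$, the term $R_n^*$ cannot always be omitted. In the model of Theorem 3.2(i), $\rho_n=\sqrt nR_n$ lies between $c$ and $O(\sqrt{\log n})$. If $\sqrt nR^*_n\to0$, then $\rho_n/\rho_{n/2}\to2^{1/10}$, which contradicts the upper bound along powers of two. So in that model KSW's interval (4.22) does not have asymptotically nominal coverage. Their interval (4.24) is justified by (iii).

## 5 Mathematical Details

Volume is denoted by $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$ means $\le C\times$. In Section 5.1 constants depend only on the dimension. In Sections 5.2–5.4 they may depend on the model, Assumptions 2.1, 3.1–3.4 and B are in force, and $n$ is large.

### 5.1 Small caps of a convex body

Let $K\subset\mathbb R^m$ be a convex body with support function $h_K$. For $v\in K$ and $s\in\mathbb R^m$ put
$$k(v,s)=e^{s\cdot v-h_K(s)},\qquad T\psi(v)=\int k(v,s)\psi(s)\,ds.$$

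**Lemma 5.1.** *$\int_K(T\psi)^2\le12^m\int\psi^2$.*

**Proof.** We may take $\psi\ge0$, nonzero, and supported in $I^m$ for a compact interval $I$.

First consider one variable and any continuous $\varphi$ on $I$. Let $k_\varphi(u,s)$ be $e^{us-\varphi(s)}$ divided by its maximum over $s\in I$, and put $Z(u)=\int k_\varphi(u,s)\psi(s)\,ds$. Let $S,S'$ be independent with density $k_\varphi(u,\cdot)\psi/Z(u)$ and distribution function $F$. Put $\Theta(s)=\int_{-\infty}^s\psi^2$. These densities form an exponential family in $u$. The Cauchy–Schwarz inequality and $k_\varphi\le1$ therefore give
$$\begin{aligned}\frac{d}{du}E\,\Theta(S)&=\tfrac12E\big[(\Theta(S)-\Theta(S'))(S-S')\big]\ge\tfrac12E\Big(\int_{S'}^S\psi\Big)^2\\&\ge\tfrac12Z(u)^2E\big(F(S)-F(S')\big)^2=\frac{Z(u)^2}{12}.\end{aligned}$$
Since $0\le\Theta\le\int\psi^2$, integration over $u$ yields $\int Z^2\le12\int\psi^2$.

In $m$ variables put $\varphi_0=h_K$ and
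$$\varphi_j(u_1,\dots,u_j,s_{j+1},\dots,s_m)=\min_{s_j\in I}(\varphi_{j-1}-u_js_j).$$
For $j=1,\dots,m$ in turn, integrate out $s_j$ against $\exp(u_js_j-\varphi_{j-1}+\varphi_j)$. With the other variables fixed, this is a kernel of the type just treated. So each step multiplies the squared $L^2$ norm by at most $12$. The product of the kernels is $\exp(u\cdot s-h_K(s)+\varphi_m(u))$, and $\varphi_m\ge0$ on $K$. ■

A *cap* is the intersection of $K$ with a closed half-space. Given $\delta>0$, write $v\sim w$ if some cap of volume at most $\delta$ contains both points. The *wet part* is $K(\delta)=\{v\mid v\sim v\}$. Put $V(w)=|\{v\mid v\sim w\}|$.

**Lemma 5.2.** *(i) $\int_KV^2\lesssim\delta^2|K(\delta)|$.*

*(ii) If $K$ lies in a ball of radius $R$, then $|K(\delta)|\lesssim R^{\frac{m(m-1)}{m+1}}\delta^{\frac2{m+1}}$.*

**Proof.** We first show that for each cap $M$ with $|M|\le\delta$ there is a set $\Sigma\subset\mathbb R^m$ with
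$$|\Sigma|\gtrsim1/\delta,\qquad k\ge e^{-3}\ \text{ on }M\times\Sigma.\tag{5.1}$$
Enlarging $M$ if necessary, assume $|M|>0$. Then $M=\{v\in K\mid s_0\cdot(v_0-v)\le1\}$ for some $s_0$, where $v_0$ maximizes $s_0\cdot v$ over $K$. Let
$$P=\{s\mid |s\cdot(v-v_0)|\le1\text{ for all }v\in M\},\qquad\Sigma=s_0+P.$$
For $w\in K$ and $l=s_0\cdot(v_0-w)$, the point $v_0+(w-v_0)/(1+l)$ lies in $M$. Hence $(s_0+s)\cdot(w-v_0)\le1$ for $s\in P$. Also $(s_0+s)\cdot(v_0-v)\le2$ for $v\in M$. This proves the bound on $k$.

Choose $v_1,\dots,v_m\in M$ to maximize $|\det(v_1-v_0,\dots,v_m-v_0)|$, which is at most $m!\,\delta$. By Cramer's rule, for $v\in M$ the coordinates of $v-v_0$ in this basis lie in $[-1,1]$. So $P$ contains the set where $|s\cdot(v_i-v_0)|\le1/m$ for all $i$. Its volume is at least $(2/m)^m/(m!\,\delta)$, which proves (5.1).

By (5.1), $\mathbf 1\{v\sim w\}\lesssim\delta\int k(v,s)k(w,s)\,ds$. Thus $V\lesssim\delta\,TT^*\mathbf 1_{K(\delta)}$, and Lemma 5.1 gives (i).

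For (ii), rescale so that $R=1$. The points of $K$ within $\rho$ of $\partial K$ have volume $O(\rho)$. At any other $v\in K(\delta)$ we have $h_K(s)-s\cdot v\ge\rho\|s\|$. For a cap containing such a $v$, the set $\Sigma$ therefore lies in the ball $U$ of radius $3/\rho$ about $0$, so $T\mathbf 1_U(v)\gtrsim1/\delta$. By Lemma 5.1 these points have volume $O(\delta^2\rho^{-m})$. Take $\rho=\delta^{2/(m+1)}$. ■

### 5.2 The points missed by the estimator

Call $a\in\mathcal D^*$ *$r$-deep* if its ray contains the center of a ball of radius $r$ lying in $\mathcal D$. Near $a$ we use the affine coordinates $(u,z)$ given by $w=a+u+z\,e(a)$, with $u\in\nabla\theta(a)^\perp$.

**Lemma 5.3.** *(i) There is a constant $C_1$ such that, if $a$ is $C_1r$-deep, then on the box $\{\|u\|\le r,\ |z|\le r\}$ both $\mathcal D$ and $\mathcal D+\Gamma$ coincide with $\{z\ge g_a(u)\}$. Here $g_a$ is of class $C^3$ and $|g_a(u)-Q_a(u)|\le C_1\|u\|^3$.*

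*(ii) Let $d\ge2$ and fix $c>0$. For bounded $r>0$, the points of $\mathcal D^*$ that are not $r$-deep are covered by $O(r^{2-d})$ balls of radius $cr$ centered in $\mathcal D^*$.*

**Proof.** (i) The center of the ball is obtained by multiplying the inputs of $a$ by some $t\in[1,C]$. If $C_1$ is large, then for each $v=(x,y)$ in the box, $(tx,y)$ is interior to the ball. So $\theta(v)=t\theta(tx,y)$ has bounded derivatives up to order three on the box.

If $\theta(v)\le1$, then $v$ lies between $(tx,y)$ and its frontier point, so $v\in\mathcal D$. Conversely, $v\in\mathcal D+\Gamma$ implies $\theta(v)\le1$ by free disposal. The claim now follows from the implicit function theorem and
$$\theta=1-z+Q_a(u)+O(\|u\|^3+\|u\||z|+z^2).$$

(ii) By compactness, it suffices to work within a small distance $\eta$ of a fixed $a_0\in\mathcal D^*$. Take a ball in $\mathcal D$ of radius $\rho$ whose center $o$ is not on the ray of $a_0$. For two points $a,a'$ of this neighborhood that are not $r$-deep, write
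$$a'-a=s(o-a_0)+\sigma e(a_0)+\pi,$$
with $\pi$ orthogonal to $o-a_0$ and $e(a_0)$. Exchanging the points if necessary, assume $s\ge0$. Since $\theta(a)=\theta(a')$, we have $\nabla\theta(a_0)\cdot(a'-a)=O(\eta\|a'-a\|)$. Hence $|\sigma|\lesssim s+\|\pi\|$.

The point $a+s(o-a)$ is the center of a ball of radius $s\rho$ in $\mathcal D$. For small $\eta$, its distance from $a'-\sigma e(a')$ is at most
$$\|\pi\|+\eta(s+|\sigma|)\le2\|\pi\|+s\rho/2.$$
The point $a'-\sigma e(a')$ is on the ray of $a'$, so $s\rho/2-2\|\pi\|<r$. Consequently $\|a'-a\|\lesssim r+\|\pi\|$. Now divide the $(d-2)$-dimensional space containing $\pi$ into cubes of side $r$. Only $O(r^{2-d})$ cubes matter, and the non-deep points projecting into any one of them form a set of diameter $O(r)$. ■

We use the $\varepsilon$-net theorem in the following form (Haussler and Welzl, 1987; Blumer et al., 1989). Take $N\ge8/\varepsilon$ independent draws from a distribution on $\mathbb R^d$. The probability that they all miss some closed half-space of mass greater than $\varepsilon$ is at most $2(2N+1)^{d+1}2^{-\varepsilon N/2}$. Put
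$$\varepsilon=A\,\frac{\log n}n,\qquad\nu=\varepsilon^{1/(d+1)}.$$
Let $\mathcal E$ be the event that $\mathcal X_{n-1}$ meets every closed half-space of mass greater than $\varepsilon$. Fix $A\geq1$ so large that $\Pr(\mathcal E^c)=O(n^{-3})$.

Call a closed half-space $H$ *light* if $H-\Gamma\subset H$ and $\Pr(W\in H)\le\varepsilon$. Let $\mathcal W$ be the set of points of $\mathcal D$ lying in some light half-space. On $\mathcal E$, every closed half-space disjoint from $\widehat\Psi_{n-1}$ is light. By separation,
$$\mathcal D\setminus\widehat\Psi_{n-1}\subset\mathcal W\quad\text{on }\mathcal E.\tag{5.2}$$

If a light $H$ contains $v\in\mathcal D$, it contains the segment $[a(v),v]$. Heights are bounded, and $f\ge c$ on the layer $\{\tau\le c\}$ of $\mathcal D$. Polar coordinates in $x$ show that a fixed fraction of the volume of $H\cap\mathcal D$ lies in that layer. With Lemma 5.2(ii), this gives
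$$|H\cap\mathcal D|\lesssim\varepsilon,\qquad|\mathcal W|\le|\mathcal D(C\varepsilon)|\lesssim\nu^2.\tag{5.3}$$

**Lemma 5.4.** *There is a constant $B_0$ such that, for $t\ge B_0\nu^2$, the set $\{v\in\mathcal W\mid t<\tau(v)\le2t\}$ is empty if $d=1$ and has volume $O\big(\varepsilon^{2/d}\,t^{\frac{d-2}{2d}}\big)$ if $d\ge2$.*

**Proof.** Let $v$ be in this set, so that $t$ is bounded. Let $H\ni v$ be light, and put $a=a(v)$. For $d=1$, the inclusion $[a,v]\subset H$ contradicts (5.3) when $B_0$ is large.

Let $d\ge2$, and suppose that $a$ is $\sqrt t$-deep. By Lemma 5.3(i), $\mathcal D$ contains a cylinder $\{\|u\|\le c'\sqrt t,\ ct\le z\le3ct\}$ centered on $[a,v]$. At least half of it lies in $H$, so $t^{(d+1)/2}\lesssim\varepsilon$. This is impossible for large $B_0$. Hence $a$ lies in one of the $O(t^{-(d-2)/2})$ balls of radius $c\sqrt t$ supplied by Lemma 5.3(ii).

Let $a_0$ be the center of that ball, and put $L(w)=-\nabla\theta(a_0)\cdot(w-a_0)$. For small $c$, Taylor's formula gives
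$$|L(a)|\lesssim t,\qquad t/2\le L(v)-L(a)\le4t,\qquad\|v-a_0\|\le C\sqrt t.$$
Consider the slice $K_l=\mathcal D\cap\{L=l\}\cap\{\|w-a_0\|\le C\sqrt t\}$ through $v$. The pyramid with apex $a$ and base $H\cap K_l$ lies in $H\cap\mathcal D$ and has height $\gtrsim t$. Its base therefore has $(d-1)$-volume $O(\varepsilon/t)$, which means that $v\in K_l(C\varepsilon/t)$.

Apply Lemma 5.2(ii) with $m=d-1$ to each slice of positive volume, integrate over $|l|\lesssim t$, and sum over the balls. The total is at most a constant times
$$t^{\frac{(d-1)(d-2)}{2d}}(\varepsilon/t)^{2/d}\cdot t\cdot t^{-\frac{d-2}2}=\varepsilon^{2/d}\,t^{\frac{d-2}{2d}}.\qquad■$$

### 5.3 Comparison with a paraboloid

For $S\subset\mathbb R^{d-1}\times\mathbb R$ and $b>0$ define, with $\inf\emptyset=\infty$,
$$\zeta(S)=\inf\{z\mid(0,z)\in\operatorname{conv}S\},\qquad\zeta_b(S)=\min\{b,\ \zeta(S\cap\{z\le b\})\}.$$
Both decrease as $S$ grows.

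**Lemma 5.5.** *There are $2^{d-1}$ boxes in $\{\|u\|^2\le z\le b\}$, each of volume $cb^{(d+1)/2}$, with the following property. Let $G$ be convex with $G\cap\{z\le b\}\subset\{z\ge\|u\|^2/2\}$, and let $\Gamma_0$ be a polyhedral cone with $G+\Gamma_0\subset G$. If a finite set $S\subset G$ meets every box, then*
$$\inf\{z\mid(0,z)\in\operatorname{conv}S+\Gamma_0\}=\zeta_b(S)<b.$$

**Proof.** Put $\beta=c\sqrt b$ with $c$ small. For each sign vector $\sigma$ take the box
$$\{\beta\le\sigma_ju_j\le2\beta\text{ for all }j,\quad4d\beta^2\le z\le5d\beta^2\}.$$
The $u$-coordinates of the points of $S$ in these boxes have $0$ in the interior of their convex hull. So the infimum $\xi$ is attained and lies in $[0,5d\beta^2]$. For the same reason, $\operatorname{conv}S+\Gamma_0$ lies above some nonvertical plane $z=\xi+s\cdot u$. Testing this in the box whose signs are those of $s$ gives $\|s\|\le5d\beta$.

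A point of $G$ on this plane with $z\le b$ satisfies $z\le5d\beta^2+5d\beta\sqrt{2z}$, and hence $z\le b/2$. By convexity, the whole intersection of $G$ with the plane lies in $\{z\le b/2\}$, and so it is bounded.

Write $(0,\xi)=w+\gamma$ with $w\in\operatorname{conv}S$ and $\gamma\in\Gamma_0$. Since the plane is supporting, the half-line $w+\mathbb R_+\gamma$ lies in that bounded intersection. Thus $\gamma=0$, and $(0,\xi)$ is a convex combination of points of $S$ on the plane. All of these have $z\le b$. ■

For positive definite $Q$, let $\Pi(Q,\lambda)$ be a Poisson process of intensity $\lambda$ on $\{z\ge Q(u)\}$. Put $\Pi=\Pi(\|\cdot\|^2,1)$. Applying Lemma 5.5 with $\Gamma_0=\{0\}$ to large finite subsets of $\Pi$ gives
$$\Pr\big(\zeta(\Pi)=\zeta_b(\Pi)<b\big)\ge1-2^{d-1}\exp(-cb^{(d+1)/2}).$$
Thus the positive variable $\zeta(\Pi)$ has all moments. Put $c_d=E\zeta(\Pi)\in(0,\infty)$. By the Cauchy–Schwarz inequality, $|E\zeta_b(\Pi)-c_d|\lesssim\exp(-cb^{(d+1)/2})$.

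Let $\gamma=(\det Q/\lambda^2)^{1/(d+1)}$. The map $(u,z)\mapsto(\sqrt\gamma\,Q^{-1/2}u,\gamma z)$ carries $\Pi$ to $\Pi(Q,\lambda)$, so $E\zeta_b(\Pi(Q,\lambda))=\gamma E\zeta_{b/\gamma}(\Pi)$.

From now on let $b=B\nu^2$, with $B\ge B_0$ large. If $\det Q\lesssim1$ and $\lambda\gtrsim n$, then $(b/\gamma)^{(d+1)/2}\gtrsim B\log n$, and therefore
$$E\zeta_b(\Pi(Q,\lambda))=c_d(\det Q/\lambda^2)^{1/(d+1)}+O(n^{-2}).\tag{5.4}$$

Under Assumption H put $r=\eta=B'\nu$, where $B'$ is large relative to $B$. Otherwise put $r=\sqrt\nu$ and $\eta=r^{1/(d+1)}$. For $a\in\mathcal D^*$ define
$$\xi(a)=\inf\{z\mid a+ze(a)\in\widehat\Psi_{n-1}\}\in[0,\infty],\qquad f_a=f(a)/\|\nabla\theta(a)\|.$$

**Lemma 5.6.** *Uniformly over $C_1r$-deep points $a$,*
$$E\min\{\xi(a),b\}=n^{-\kappa}\Big[c_d(\det Q_a/f_a^2)^{1/(d+1)}+O(\eta)\Big].$$

**Proof.** Convexity gives $Q_a\ge0$. Put $Q^\pm=Q_a\pm C_1r\|\cdot\|^2$, so that $Q^-\le g_a\le Q^+$ for $\|u\|\le r$. The choice of $r$ ensures that $b<r$, and that $Q^+(u)>2b$ for $\|u\|\ge r$. Hence
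$$\{Q^+\le z\le b\}\subset\mathcal D.\tag{5.5}$$
Call $a$ *curved* if $Q^-\ge Q^+/2$. Under Assumption H, compactness makes every $a$ curved. For curved $a$,
$$(\mathcal D+\Gamma)\cap\{z\le b\}\subset\{Q^-\le z\le b\}.\tag{5.6}$$
Indeed, this holds within the box of Lemma 5.3(i), and the right side is a compact subset of the interior of that box. The left side is convex and contains $a$, so it cannot leave the box.

On the part of $\mathcal D$ in the box, the density of $(u,z)$ is $f_a(1+O(r))$. Regard $\mathcal X_{n-1}$ as the start of an infinite i.i.d. sequence. Stop this sequence at independent Poisson times with means $n(1-r)$ and $n(1+r)$. These times bracket $n-1$ except with probability $O(e^{-cnr^2})=O(n^{-2})$.

Thin the shorter sample, and add independent points to the longer one. By (5.5) and (5.6), this gives a coupling, with intensities $\lambda^\pm=nf_a(1\pm Cr)$, in which
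$$\Pi(Q^+,\lambda^-)\subset\mathcal X_{n-1}\subset\Pi(Q^-,\lambda^+)\quad\text{within }\{z\le b\}$$
except with probability $O(n^{-2})$. The second inclusion is claimed only for curved $a$.

The first inclusion gives $\min\{\xi(a),b\}\le\zeta_b(\Pi(Q^+,\lambda^-))$. For curved $a$, apply Lemma 5.5 with $G=\mathcal D+\Gamma$ and $\Gamma_0=\Gamma$, in coordinates where $Q^+=\|\cdot\|^2$. Each box has probability $\gtrsim b^{(d+1)/2}\geq B\varepsilon$, so the sample meets them all except with probability $O(n^{-2})$. In that case
$$\min\{\xi(a),b\}=\zeta_b(\mathcal X_{n-1})\ge\zeta_b(\Pi(Q^-,\lambda^+)).$$

Since $\det Q^\pm=\det Q_a+O(r)$, the lemma follows from (5.4) for curved $a$. If $a$ is not curved, then $Q_a$ has an eigenvalue below $3C_1r$. The main term is then $O(n^{-\kappa}\eta)$, and the upper bound alone suffices. ■

### 5.4 Proof of Theorem 3.1

Since $f$ is bounded and $\theta$ is bounded below, the substitution $x\mapsto tx$ gives, for measurable $\phi\ge0$,
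$$E\int_{\theta(W)}^1\phi(tX,Y)\,dt\lesssim\int_{\mathcal D}\phi.\tag{5.7}$$

Write $\theta$, $\tau$ and $\xi$ for $\theta(W_n)$, $\tau(W_n)$ and $\xi(a(W_n))$. Suppose $t<1$ and $(tX_n,Y_n)\in\widehat\Psi_n$, with weight $\omega$ on $W_n$. Then $\omega<1$, and removing this weight shows that $(t'X_n,Y_n)\in\widehat\Psi_{n-1}$ for $t'=(t-\omega)/(1-\omega)\le t$. So $(tX_n,Y_n)\in\widehat\Psi_{n-1}$ as well. Therefore
$$\Delta_n=\int_\theta^1\mathbf 1\{(tX_n,Y_n)\notin\widehat\Psi_{n-1}\}\,dt=\theta\min\{\xi,\tau\}.\tag{5.8}$$

**Bias.** The probability that $W$ lies within $s$ of $\partial\mathcal D$ is $O(s)$. Hence $\Pr(\tau<b)\lesssim b$, and $a(W_n)$ is $C_1r$-deep except with probability $O(r)$. Moreover,
$$\min\{\xi,\tau\}=\min\{\xi,b\}+(\min\{\xi,\tau\}-b)_++O(b)\mathbf 1\{\tau<b\}.$$
Put $J_n=E[\theta(\min\{\xi,\tau\}-b)_+]$ and
$$C_0=c_d\,E\Big[\theta(W)\big(\det Q_{a(W)}/f_{a(W)}^2\big)^{1/(d+1)}\Big],\tag{5.9}$$
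where the determinant is $1$ if $d=1$. Conditioning on $W_n$ and using Lemma 5.6 gives
$$E\Delta_n=C_0n^{-\kappa}+J_n+O(n^{-\kappa}\eta+br).\tag{5.10}$$
The last term is $o(n^{-\kappa})$, and under Assumption H it is $O(\nu^3)$.

By (5.2) and (5.7), $J_n\lesssim|\mathcal W\cap\{\tau>b\}|+n^{-3}$. Sum Lemma 5.4 over $t=b,2b,4b,\dots$, up to the maximal height. The volume in question is zero for $d=1$, is $O(\varepsilon\log n)$ for $d=2$, and is $O(\varepsilon^{2/d})$ for $d\ge3$. This proves (3.1) and (3.4).

The integrand in (5.9) is bounded, and it is positive if $d=1$. For $d\ge2$, take any $a$ to which Lemma 5.3(i) applies. Assumption 3.4 makes $g_a$ strictly convex, hence positive on a small sphere about $0$. For small $c$, the function $g_a-c\|\cdot\|^2$ then has a minimum inside that sphere, where the Hessian of $g_a$ is positive definite. Thus $\det Q_{a'}>0$ at a frontier point $a'$ whose ray meets the interior of $\mathcal D$. By continuity the integrand is positive on a nonempty open subset of the support, so $C_0>0$.

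**Variance.** The values of $t$ counted in (5.8) form an interval starting at $\theta$, and $t-\theta\le\tau(tX_n,Y_n)$. Hence on $\mathcal E$,
$$\Delta_n^2\le2\int_\theta^1(\tau\mathbf 1_{\mathcal W})(tX_n,Y_n)\,dt.$$
By (5.7), (5.3) and dyadic summation in Lemma 5.4,
$$E\Delta_n^2\lesssim\int_{\mathcal W}\tau+n^{-3}\lesssim b\nu^2+\varepsilon^{2/d}\lesssim\varepsilon^{2/d}.$$
This is (3.2).

**Covariance.** Put $S_m=\sum_{i\le m}[\widehat\theta(W_i\mid\mathcal X_m)-\theta(W_i)]$. The inequality of Efron and Stein (1981) states that a square-integrable symmetric function $S$ of $n$ i.i.d. variables satisfies $\operatorname{VAR}(S)\le nE(S-S')^2$ for any function $S'$ of the first $n-1$ variables. We apply it to
$$S_n-S_{n-1}=\Delta_n-\sum_{i<n}G_i,$$
where $G_i$ is the length of $\{t\in[\theta(W_i),1]\mid(tX_i,Y_i)\in\widehat\Psi_n\setminus\widehat\Psi_{n-1}\}$.

Use the notation of Lemma 5.2 with $K=\mathcal D$ and $\delta=C\varepsilon$. On $\mathcal E$, any point $v\in\mathcal D$ of $\widehat\Psi_n\setminus\widehat\Psi_{n-1}$ lies in a light half-space disjoint from $\widehat\Psi_{n-1}$. That half-space must contain $W_n$, since otherwise it would miss $\widehat\Psi_n$ too. Thus $v\sim W_n$, and on $\mathcal E$,
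$$G_i\le\Lambda_i:=\int_{\theta(W_i)}^1\mathbf 1\{(tX_i,Y_i)\sim W_n\}\,dt.$$

Given $W_n$, the $\Lambda_i$ are i.i.d. with values in $[0,1]$, and by (5.7) their mean is $O(V(W_n))$. Lemma 5.2 gives $\int V^2\lesssim\varepsilon^2\nu^2$. Since $V$ vanishes off the wet part, the Cauchy–Schwarz inequality also gives $\int V\lesssim\varepsilon\nu^2$. Therefore
$$E(S_n-S_{n-1})^2\lesssim E\Delta_n^2+n\!\int\! V+n^2\!\int\! V^2+n^2\Pr(\mathcal E^c)\lesssim\nu^2(\log n)^2.$$
Finally, $\operatorname{VAR}(S_n)=n\operatorname{VAR}(\Delta_1)+n(n-1)\operatorname{COV}(\Delta_1,\Delta_2)$. Hence $|\operatorname{COV}(\Delta_1,\Delta_2)|\lesssim\nu^2(\log n)^2/n$, which gives (3.3). ■

### 5.5 Proof of Theorem 3.2

In both parts let $\Psi=\{(x,y)\in\mathbb R_+^{1+q}\mid x\ge1+\|y\|^2\}$. Then $\theta=(1+\|y\|^2)/x$ is smooth, and Assumptions 2.1 and H hold.

(i) Let $U$ be the closed unit ball of $\mathbb R^q$ centered at $y_0=(2,\dots,2)$. Choose $M$ so that $M-\|y\|^2\ge3(1+\|y\|^2)$ on $U$. Let $W$ be uniform on
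$$\mathcal D=\{(x,y)\mid y\in U,\ 1+\|y\|^2\le x\le M-\|y\|^2\}.$$
Assumption 3.4 follows from the strict convexity of $U$ and of $\|y\|^2$. The other assumptions are immediate.

Put $\delta=n^{-2/d}$. With probability at least $c\delta$, the point $W_n$ satisfies
$$\theta(W_n)\le1/2,\qquad\beta:=Y_n-y_0\ge0,\qquad\|\beta\|\ge1-\delta.$$
Given such a point, the cap $\{y\in U\mid\beta\cdot y\ge\beta\cdot Y_n\}$ has probability $O(\delta^{(q+1)/2})=O(1/n)$. So with conditional probability at least $c$ it contains no other $Y_i$. In that case no convex combination of the other outputs dominates $Y_n$, so $\xi=\infty$ and $\Delta_n\ge1/2$.

It follows that $J_n\gtrsim n^{-2/d}$ and $E\Delta_n^2\gtrsim n^{-2/d}$. By (5.10), $R_n=J_n+O(\nu^3)$. For $d\ge3$, both $\nu^3$ and $(E\Delta_n)^2$ are $o(n^{-2/d})$, which proves (i).

(ii) Let $q=1$ and $\mathcal D=\Psi\cap\{y\le1\}$, and write $T=1-Y$. Mix two types of observation with equal weights. The first has density $e^{-(x-1-y^2)}$ on $\mathcal D$. For the second, $\Pr(T\le t)=t^{1/10}$ on $[0,1]$ and $X=Z/T$, where $Z$ is independent of $T$ and has a smooth density on $\mathbb R$ supported in $[3,6]$. The second density vanishes near each point with $y=1$, so the mixture is smooth on $\mathcal D$. Assumptions 3.1–3.4 hold.

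With probability at least $cn^{-1/5}$, the point $W_n$ is of the second type with $T_n\le n^{-2}$, and every observation of the first type has $T_i\ge n^{-3/2}$. On this event, any feasible weights satisfy $\sum\omega_iT_i\le T_n$. They therefore give total mass $\omega\ge1-n^{-1/2}$ to the second type. By the Cauchy–Schwarz inequality,
$$\sum_i\omega_iX_i\ge3\sum_{\text{second type}}\frac{\omega_i}{T_i}\ge\frac{3\omega^2}{T_n}\ge\frac{\omega^2X_n}2.$$
Since $\theta(W_n)\le n^{-2}$, we get $\Delta_n\ge1/3$ for large $n$. Hence $E\Delta_n\gtrsim n^{-1/5}$, whereas $\kappa=2/3$. ■

## 6 Conclusions

Under KSW's assumptions and a bounded support, the central limit theorems for mean VRS-DEA efficiency follow from a monotone comparison with paraboloids and an inequality for small caps. They need no lower bound on the curvature of the frontier.

The correction to the rates comes from the edge of the support. KSW's estimates (6.17)–(6.21) confine errors of order one to an event of probability roughly $n^{-3/(d+1)}$. With one input and a curved boundary for the outputs, that probability can be of order $n^{-2/d}$. This leaves the leading bias and the subsample interval intact, but it can invalidate the full-sample jackknife interval when $d=4$. Whether KSW's rates hold under Assumptions B and H when $p\ge2$ and $d\ge3$ is not decided here.
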